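# Layered Gaussian Source Coding with Covariance Distortion Constraints: The Worst-Case Rate Loss Is $\frac n2\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study layered coding of an $n$-dimensional, nondegenerate, remote Gaussian source. The decoders share the same side information and have different covariance distortion constraints, all known to the encoder. Decoder $t$ receives the first $t$ layers, and its rate is compared with the least rate that can serve the first $t$ decoders. We prove that one layered code is within $\frac n2\log n$ nats of this benchmark at every layer, for any number of layers and any finite-rate targets. For every $n$ and every such source, we construct targets showing that this constant cannot be lowered. The same constant is exact for weighted mean-squared error constraints and for the per-link gap to the cut-set bound in cascade networks. For a directly observed i.i.d. source with finite second moments and no side information, the loss is at most $\frac n2\log 2n$. We also obtain a sharp volume bound for nested ellipsoids inscribed in nested symmetric convex bodies.

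## I. Introduction

A sensor in a network often serves several receivers, each of which needs accuracy in different directions of the signal space. It is then natural to send one bit stream and let each receiver read a prefix of it. The question is how much rate this arrangement wastes.

For a single receiver, Zahedi, Østergaard, Jensen, Naylor and Bech [1] solved the vector Gaussian remote Wyner-Ziv problem under a covariance distortion constraint. They expressed the rate-distortion function (RDF) through a minimum of two positive-definite matrices. This minimum is a common lower bound of largest determinant. It is in general not a greatest lower bound, because two symmetric matrices have one only when they are comparable [13]. As a result, a description that is optimal for one receiver need not be part of a description that is optimal for two.

We determine exactly how close a layered code can come to the optimal rates in the worst case. The answer depends only on the dimension. It is zero for scalar sources, one bit per vector in dimension two, and $\frac12\log_2 n$ bits per component in general.

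### A. Notation

Logarithms are natural, and rates are in nats per source vector. We write $|A|$ for the determinant, $A\succeq B$ ($A\succ B$) if $A-B$ is positive semidefinite (definite), and $\mathbf 1$ for the all-ones vector.

The desired source is $x\in\mathbb R^n$, the encoder observes $y$, and the decoders observe $z$. Except in Section III-C, these vectors are zero-mean and jointly Gaussian. Blocks of $N$ i.i.d. copies are written $x^N,y^N,z^N$. Conditional covariances are written $\Sigma_{x|z}$ and $\Sigma_{x|yz}$. As in [1], we assume that the source is *nondegenerate*, meaning that

$$\Sigma:=\Sigma_{x|z}-\Sigma_{x|yz}\succ0 .$$

### B. Distortion Constraints

A covariance constraint bounds the error covariance by a target $D$. We consider targets $D\succ\Sigma_{x|yz}$, which are those attainable at finite rate. With $S=D-\Sigma_{x|yz}$, the RDF of [1, Theorem 1 and Lemma 2] is

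$$R(D)=\frac12\log\frac{|\Sigma|}{|\min(\Sigma,S)|},\qquad |\min(\Sigma,S)|=\max\{|E|:\ 0\preceq E\preceq\Sigma,\ E\preceq S\}.\tag{1}$$

To handle many constraints at once, we use the following notion. A *distortion set* is a compact convex set $\mathcal C$ of positive semidefinite $n\times n$ matrices that contains a positive-definite matrix and satisfies

$$0\preceq E'\preceq E,\quad E\in\mathcal C\quad\Longrightarrow\quad E'\in\mathcal C.$$

Such sets are also called matrix convex corners [14]. We write $\delta(\mathcal C)=\max_{E\in\mathcal C}|E|$.

### C. Motivation

Under squared error, a scalar Gaussian source can be coded in layers without loss [2]. The same holds with common Gaussian side information [5]. Lastras and Berger [8] showed that for other scalar sources, the loss under squared error is at most half a bit at every layer.

Vector sources behave differently. Nayak, Tuncel, Gündüz and Erkip [10] showed that Gaussian vectors are not always successively refinable under individual distortion criteria, and studied the two-stage loss in dimension two. Op 't Veld and Gastpar [11] studied when a coded projection can be refined without loss.

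Xu, Guang, Lu and Chen [7] characterized the multistage rate region under covariance constraints, even with degraded side information. Their region is parametrized by a chain of matrices. It does not say how close the layers can simultaneously be to their individual optima.

A related geometric problem is to approximate nested convex bodies by nested ellipsoids. The streaming algorithm of Makarychev, Manoj and Ovsiankin [12] does this by repeated minimum-volume updates, which are analogous to iterating the matrix minimum of [1]. Its guarantee depends on the aspect ratio of the bodies.

For $K$ layers, sending one independent Gaussian description per target gives an elementary loss bound of $\frac n2\log(K+1)$. We have not found in the literature a bound that depends on the dimension alone. We prove such a bound and show that it is the best possible.

### D. Overview of the Paper

Section II states the problem and defines a potential function for a distortion set. It then gives the main theorem, followed by matching lower and upper bounds. Section III treats weighted mean-squared errors, cascade networks, non-Gaussian sources and nested ellipsoids. Section IV concludes the paper. The longer proofs are in the appendices.

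## II. Layered Vector Gaussian Remote Wyner-Ziv Problem

Fix targets $D_1,\dots,D_K\succ\Sigma_{x|yz}$, not necessarily ordered, and put $S_t=D_t-\Sigma_{x|yz}$. The encoder maps $y^N$ to messages $m_t\in\{1,\dots,M_t\}$ for $t=1,\dots,K$. Decoder $t$ forms an estimate $\hat x_t^N$ from $(m_1,\dots,m_t,z^N)$.

**Definition 1.** A tuple $(R_1,\dots,R_K)$ of cumulative rates is *achievable* if, for every $\epsilon>0$, some code satisfies, for all $t$,

$$\frac1N\sum_{s\le t}\log M_s\le R_t+\epsilon,\qquad \frac1N\sum_{i=1}^N\mathbb E\big[(x_i-\hat x_{t,i})(x_i-\hat x_{t,i})^\top\big]\preceq D_t+\epsilon I .$$

**Definition 2.** Let $R_t^*$ be the infimum of $R_t$ over achievable tuples. The *rate loss* is

$$L(D_1,\dots,D_K)=\inf_{(R_1,\dots,R_K)\text{ achievable}}\ \max_t\,(R_t-R_t^*).$$

The next lemma is the remote, common-side-information version of the region in [7]. We do not claim it as new.

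**Lemma 1.** *A tuple is achievable if and only if there are matrices $\Sigma\succeq E_1\succeq\dots\succeq E_K\succ0$ such that*

$$E_t\preceq S_t,\qquad R_t\ge\frac12\log\frac{|\Sigma|}{|E_t|},\qquad t=1,\dots,K.$$

*Proof:* See Appendix A. ∎

Define the nested distortion sets

$$\mathcal C_t=\{E:\ 0\preceq E\preceq\Sigma,\ E\preceq S_s\text{ for all }s\le t\}.\tag{2}$$

Every chain in Lemma 1 has $E_t\in\mathcal C_t$. Conversely, any positive-definite $E\in\mathcal C_t$ can be used for the first $t$ layers and followed by a small multiple of $I$. Hence

$$R_t^*=\frac12\log\frac{|\Sigma|}{\delta(\mathcal C_t)}.\tag{3}$$

Thus $R_t^*$ is the least rate of a single message that serves the first $t$ decoders. In particular, $R_1^*=R(D_1)$. If $D_1\succeq\dots\succeq D_K$, then $R_t^*=R(D_t)$ for all $t$.

### A. Potential of a Distortion Set

Let $\mathcal C$ be a distortion set and let $P\succ0$. Put $V_0(P)=1$ and

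$$V_k(P)=\max\{|B^\top PB|:\ B\in\mathbb R^{n\times k},\ BB^\top\in\mathcal C\},\qquad k=1,\dots,n.\tag{4}$$

These maxima are attained and positive, and $V_n(P)=\delta(\mathcal C)|P|$. They are analogous to the volume numbers of Banach space theory [15].

**Definition 3.** With the conventions $a_{n+1}=0$ and $0\log0=0$, the *potential* of $\mathcal C$ is

$$\Psi_{\mathcal C}(P)=\max_{a_1\ge\dots\ge a_n\ge0}\ \sum_{k=1}^n\big[(a_k-a_{k+1})\log V_k(P)+a_k-a_k\log a_k\big].\tag{5}$$

Summation by parts turns the objective into

$$f(a)=\sum_{k=1}^n a_k\Big[\log\frac{V_k(P)}{V_{k-1}(P)}+1-\log a_k\Big].\tag{6}$$

Each summand is bounded above and tends to $-\infty$ as $a_k\to\infty$, so the maximum exists. If the ratios $V_k/V_{k-1}$ decrease in $k$, the potential is their sum. For example, $\mathcal C=\{E:0\preceq E\preceq S\}$ gives $\Psi_{\mathcal C}(P)=\operatorname{tr}(SP)$.

**Lemma 2.** *The potential has the following properties.*

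1. *It is nonnegative, and $\Psi_{\mathcal C}(cP)=c\,\Psi_{\mathcal C}(P)$ for $c>0$.*
2. *If $\mathcal C'\subseteq\mathcal C$ and $P'\preceq P$, then $\Psi_{\mathcal C'}(P')\le\Psi_{\mathcal C}(P)$.*
3. *It is continuous in $P\succ0$.*

*Proof:* For property 1, note that $f(0)=0$ and $V_k(cP)=c^kV_k(P)$, and replace $a$ by $ca$ in (6). Property 2 holds because each $V_k$ is monotone in both arguments and $a_k-a_{k+1}\ge0$ in (5). Property 3 follows from the first two, since $(1-\epsilon)P\preceq P'\preceq(1+\epsilon)P$ for $P'$ near $P$. ∎

The main property of the potential is a mean-value inequality whose slopes lie in the set

$$\mathcal G(\mathcal C)=\{G\in\mathcal C:\ |G|\ge n^{-n}\delta(\mathcal C)\}.$$

This set is nonempty and compact. It is convex because the log-determinant is concave.

**Lemma 3.** *For all $P,P'\succ0$,*

$$\Psi_{\mathcal C}(P')-\Psi_{\mathcal C}(P)\le n\max_{G\in\mathcal G(\mathcal C)}\operatorname{tr}\big(G(P'-P)\big).$$

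*Proof:* See Appendix B. ∎

### B. Worst-Case Rate Loss

**Theorem 1.** *For every $n\ge1$ and every nondegenerate jointly Gaussian source $(x,y,z)$ with $x\in\mathbb R^n$,*

$$\sup_{K\ge1}\ \sup_{D_1,\dots,D_K\succ\Sigma_{x|yz}}L(D_1,\dots,D_K)=\frac n2\log n .$$

*The supremum is unchanged if the maximum over $t$ in Definition 2 is replaced by the average over $t$.*

*Proof:* Section II-C bounds the worst-case average loss from below. Section II-D bounds the maximum loss from above. The two bounds agree. ∎

### C. Lower Bound on the Loss

In our example, each decoder essentially wants one linear functional of the source. The coefficients of this functional grow from layer to layer at $n$ very different speeds.

Fix $0<\epsilon<1$ and define

$$\omega_i=\Big(\frac{\epsilon}{2n}\Big)^{2(n+1-i)},\qquad \gamma_i=\frac{1+\omega_i}{1-\omega_i},\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n),\qquad v_t=\Gamma^t\mathbf 1 .$$

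Then $1<\gamma_1<\dots<\gamma_n$. Put $\kappa=\sum_i\gamma_i^2/(\gamma_i^2-1)$. Diagonal operators with separated time scales, acting on a nonorthogonal basis, are a classical source of examples in stability theory; see [17]. We use this device to force the error covariances to be nearly diagonal on average.

**Lemma 4.** *Let $c>0$. If $cI\succeq E_1\succeq\dots\succeq E_K\succ0$ and $v_t^\top E_tv_t\le1$ for all $t$, then*

$$\frac1K\sum_{t=1}^K\log\big(|\Gamma|^{2t}|E_t|\big)\le n\log\frac{1+c\kappa/K}{n(1-\epsilon)} .$$

*Proof:* See Appendix C. ∎

Matrices that need not be nested can have much larger determinants. Define $U$ by $(Uw)_i=w_i-w_{i+1}$, where $w_{n+1}=0$. Then $|U|=1$ and $U^\top U\preceq4I$. Set

$$E_t^\circ=\Gamma^{-t}U^\top U\,\Gamma^{-t}.$$

For $s\le t$, the vector $w=\Gamma^{s-t}\mathbf 1$ satisfies $1\ge w_1\ge\dots\ge w_n>0$. Therefore $\|Uw\|_2\le\|Uw\|_1=w_1\le1$, and we obtain

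$$E_t^\circ\preceq4I,\qquad |E_t^\circ|=|\Gamma|^{-2t},\qquad v_s^\top E_t^\circ v_s\le1\quad(s\le t).\tag{7}$$

**Lemma 5.** *For every nondegenerate source, every $0<\epsilon<1$ and every $K$, there are targets for which all achievable tuples satisfy*

$$\frac1K\sum_{t=1}^K(R_t-R_t^*)\ge\frac n2\log\frac{n(1-\epsilon)^2}{1+4\kappa/K}.$$

*Proof:* The region in Lemma 1 is unchanged when the same invertible congruence is applied to $\Sigma$ and to all $S_t$. We may therefore take $\Sigma=4I$. Choose

$$S_t=\Big((1-\epsilon)v_tv_t^\top+\frac\epsilon4I\Big)^{-1}.$$

For $E\succ0$, the conditions $v^\top Ev\le1$ and $E^{-1}\succeq vv^\top$ are equivalent. By (7), $(E_t^\circ)^{-1}$ dominates both $v_sv_s^\top$ and $I/4$ for $s\le t$. It therefore dominates their convex combination $S_s^{-1}$. Hence $E_t^\circ\in\mathcal C_t$ and $\delta(\mathcal C_t)\ge|\Gamma|^{-2t}$.

Take an achievable tuple and its chain $(E_t)$ from Lemma 1. By (3),

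$$R_t-R_t^*\ge-\tfrac12\log\big(|\Gamma|^{2t}|E_t|\big).$$

Since $E_t\preceq S_t$, we have $(1-\epsilon)v_t^\top E_tv_t\le1$. Applying Lemma 4 to the chain $(1-\epsilon)E_t$ with $c=4$ gives the claim. ∎

Letting $K\to\infty$ and then $\epsilon\to0$ proves the lower bound in Theorem 1.

### D. Upper Bound on the Loss

The upper bound follows from a selection theorem for arbitrary nested distortion sets.

**Theorem 2.** *Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_K$ be distortion sets of $n\times n$ matrices. There are matrices $E_1\succeq\dots\succeq E_K$ such that*

$$E_t\in\mathcal C_t,\qquad |E_t|\ge n^{-n}\delta(\mathcal C_t),\qquad t=1,\dots,K.$$

*Proof:* See Appendix D. ∎

Apply Theorem 2 to the sets (2). By Lemma 1 and (3), the tuple

$$R_t=R_t^*+\frac n2\log n,\qquad t=1,\dots,K,$$

is achievable. This completes the proof of Theorem 1.

*Remark:* For the sets (2), the conclusion of Theorem 2 consists of linear matrix inequalities and lower bounds on log-determinants. The chain can therefore be found by convex programming. Appendix A gives the corresponding test channels.

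## III. Applications and Special Cases

### A. Weighted Mean-Squared Error Constraints

Suppose that decoder $t$ requires its average value of $\mathbb E[(x-\hat x_t)^\top Q_t(x-\hat x_t)]$ to be at most $d_t$. Here $Q_t\succeq0$ and $d_t>\operatorname{tr}(Q_t\Sigma_{x|yz})$. Define achievability and loss as before.

**Proposition 1.** *For every nondegenerate Gaussian source, the supremum of the loss over all finite sequences of such constraints is $\frac n2\log n$. This remains true if every $Q_t$ has rank one.*

*Proof:* The proof of Lemma 1 applies with $E_t\preceq S_t$ replaced by $\operatorname{tr}(Q_tE_t)\le d_t-\operatorname{tr}(Q_t\Sigma_{x|yz})$. The sets corresponding to (2) are again nested distortion sets, so Theorem 2 gives the upper bound. For the lower bound, normalize $\Sigma=4I$ and take $Q_t=v_tv_t^\top$ and $d_t=1+\operatorname{tr}(Q_t\Sigma_{x|yz})$. Then apply (7) and Lemma 4. ∎

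### B. Cascade Networks

Consider a line network in which the encoder sends to node $K$, node $K$ sends to node $K-1$, and so on. Every node observes $z^N$. Node $t$ receives a message at rate $R_t$, must meet the target $D_t$, and may forward any function of what it knows. Cutting the link into node $t$ and allowing cooperation on each side gives the cut-set bound $R_t\ge R_t^*$.

**Proposition 2.** *For every nondegenerate Gaussian source, the minimum sum-rate of the cascade satisfies*

$$\sum_{t=1}^KR_t^*\ \le\ R_{\rm sum}\ \le\ \sum_{t=1}^KR_t^*+K\,\frac n2\log n .$$

*No smaller constant can replace $\frac n2\log n$ for all $K$ and all targets.*

*Proof:* The converse in Appendix A allows the received messages to depend on $z^N$ and to be re-encoded. It therefore applies to the cascade and to each cut. Any layered code can be run on the cascade by dropping one layer at each node. The cascade thus has the rate region of Lemma 1, and Theorem 1 gives both claims. ∎

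### C. Non-Gaussian Sources

Now let the encoder observe $x$ directly, with no side information at the decoders. Definitions 1 and 2 still apply.

**Proposition 3.** *For every i.i.d. source in $\mathbb R^n$ with finite second moments and all targets $D_1,\dots,D_K\succ0$, the loss is at most $\frac n2\log2n$.*

*Proof:* We combine Theorem 2 with the additive-noise argument of Zamir [9] and of Lastras and Berger [8]. Apply Theorem 2 to

$$\mathcal C_t=\{E\succeq0:\ E\preceq D_s\text{ for all }s\le t\}.$$

Let $\nu_K\sim\mathcal N(0,E_K)$, and obtain $\nu_t$ from $\nu_{t+1}$ by adding independent $\mathcal N(0,E_t-E_{t+1})$ noise. All noises are independent of $x$. The reconstruction $u_t=x+\nu_t$ has error covariance $E_t\preceq D_t$.

The successive refinement coding theorem [3], [4] achieves these errors at the cumulative rates $I(x;u_1,\dots,u_t)$. (Up to $\epsilon I$, a covariance constraint follows from finitely many quadratic distortion constraints.) These rates equal $I(x;u_t)$, because the earlier reconstructions are noisier versions of $u_t$.

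Fix $t$ and $\epsilon>0$. The conditional-mean estimate of decoder $t$ is at least as accurate, in the matrix order, as the estimate of any earlier decoder. The usual rate-distortion converse therefore gives a random vector $\hat x$ with $I(x;\hat x)\le R_t^*+\epsilon$ and

$$F:=\mathbb E[(x-\hat x)(x-\hat x)^\top]\in(1+\epsilon)\mathcal C_t .$$

Take $(x,\hat x)$ independent of $\nu_t$. Then

$$I(x;u_t)\le I(x;\hat x)+h(x-\hat x+\nu_t\mid\hat x)-h(\nu_t)\le R_t^*+\epsilon+\frac12\log\frac{|F+E_t|}{|E_t|}.$$

By convexity, $(F+E_t)/(2+\epsilon)\in\mathcal C_t$. The ratio of determinants is thus at most $(2+\epsilon)^nn^n$. Let $\epsilon\to0$. ∎

For $n=1$, this is the half-bit bound of [8]. Together with Theorem 1, it places the worst-case loss per component over all such sources between $\frac12\log_2n$ and $\frac12\log_2n+\frac12$ bits.

### D. Nested Ellipsoids

Let $\mathbb B$ be the Euclidean unit ball. For an origin-symmetric convex body $\mathcal K\subset\mathbb R^n$, let $\mathcal J(\mathcal K)$ be its inscribed ellipsoid of largest volume, known as the John ellipsoid. Ball [18] proved that

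$$\operatorname{vol}\mathcal J(\mathcal K)\ge2^{-n}\operatorname{vol}(\mathbb B)\operatorname{vol}(\mathcal K).$$

The John ellipsoids of nested bodies need not be nested. The next result gives the exact cost of requiring nested ellipsoids.

**Proposition 4.** *Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_K$ be origin-symmetric convex bodies in $\mathbb R^n$. There are centered ellipsoids $\mathcal E_1\supseteq\dots\supseteq\mathcal E_K$ with $\mathcal E_t\subseteq\mathcal K_t$ and*

$$\frac{\operatorname{vol}\mathcal E_t}{\operatorname{vol}\mathcal J(\mathcal K_t)}\ge n^{-n/2},\qquad \frac{\operatorname{vol}\mathcal E_t}{\operatorname{vol}\mathcal K_t}\ge\frac{\operatorname{vol}\mathbb B}{2^n\,n^{n/2}}$$

*for all $t$. Neither constant can be increased uniformly over all finite nested families.*

*Proof:* Apply Theorem 2 to $\mathcal C_t=\{E\succeq0:E^{1/2}\mathbb B\subseteq\mathcal K_t\}$. This is a distortion set, since membership means that $v^\top Ev\le1$ for all $v$ in the polar of $\mathcal K_t$. The ellipsoids $\mathcal E_t=E_t^{1/2}\mathbb B$ satisfy the first inequality. Ball's theorem then gives the second.

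For sharpness, consider the parallelepiped

$$\mathcal P=\{u:\ |u_1+\dots+u_k|\le1,\ k=1,\dots,n\}.$$

It has volume $2^n$ and lies in $2\sqrt n\,\mathbb B$. If $u\in\mathcal P$ and $1\ge w_1\ge\dots\ge w_n\ge0$, summation by parts gives $|w^\top u|\le1$. Taking $w=(\gamma_1^{-1},\dots,\gamma_k^{-1},0,\dots,0)$ shows that $\Gamma^{-1}\mathcal P\subseteq\mathcal P$.

The bodies $\mathcal K_t=\Gamma^{-t}\mathcal P$ are therefore nested. They have volumes $2^n|\Gamma|^{-t}$, and $|v_t^\top u|\le1$ on $\mathcal K_t$. Any nested inscribed ellipsoids $E_t^{1/2}\mathbb B$ satisfy the hypotheses of Lemma 4 with $c=4n$. So for some $t$,

$$\frac{\operatorname{vol}\mathcal E_t}{\operatorname{vol}\mathcal K_t}\le\frac{\operatorname{vol}\mathbb B}{2^n}\Big(\frac{1+4n\kappa/K}{n(1-\epsilon)}\Big)^{n/2}.$$

Letting $K\to\infty$ and then $\epsilon\to0$ shows that the second constant is sharp. By Ball's theorem, so is the first. ∎

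## IV. Conclusions and Discussion

We have determined how far the optimality result of [1] extends to layered coding for receivers with common side information. All the optimal rates can be approached simultaneously to within $\frac n2\log n$ nats, and no coding scheme can guarantee a smaller gap. The upper bound uses only the convexity and downward closure of the constraints, which is why it also applies to weighted errors and inscribed ellipsoids.

The encoder was assumed to know all targets in advance. The lower bound is a supremum over the number of layers, and our construction uses $(n/\epsilon)^{O(n)}$ layers to come within $O(n\epsilon)$ of it for small $\epsilon$. For non-Gaussian sources, a gap of half a bit per component remains between our bounds. We have not treated decoders with different side information.

## Appendix A: Proof of Lemma 1

Write $x=Ay+A'z+e$, where $e$ is independent of $(y,z)$ and has covariance $\Sigma_{x|yz}$. As in [1], put $y'=Ay$, so that $\Sigma_{y'|z}=\Sigma$.

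*Converse.* Let $w_t$ denote everything that decoder $t$ receives. We use only three facts:

- $w_t$ is a function of $(y^N,z^N)$;
- $w_t$ takes at most $\exp(N(R_t+\epsilon))$ values;
- $w_{t-1}$ is a function of $(w_t,z^N)$.

Define

$$E_t=\frac1N\sum_{i=1}^N\mathbb E\big[\operatorname{Cov}(y_i'\mid w_t,z^N)\big].$$

Further conditioning reduces the expected conditional covariance, so $\Sigma\succeq E_1\succeq\dots\succeq E_K$. Since $e^N$ is independent of $(y^N,z^N)$, the error matrix of decoder $t$ is at least $E_t+\Sigma_{x|yz}$. Hence $E_t\preceq S_t+\epsilon I$.

The Gaussian maximum-entropy bound and the concavity of the log-determinant give

$$N(R_t+\epsilon)\ge I(y'^N;w_t\mid z^N)\ge\sum_{i=1}^N\big[h(y_i'\mid z_i)-h(y_i'\mid w_t,z^N)\big]\ge\frac N2\log\frac{|\Sigma|}{|E_t|}.$$

The matrices $E_t$ are bounded, and their determinants are bounded away from zero. A subsequential limit as $\epsilon\to0$ gives the required chain.

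*Achievability.* We use the multistage Wyner-Ziv coding theorem [5], [6], applied to Gaussian vectors as in [7]. With common side information, it states the following. If $(u_1,\dots,u_K)$ is independent of $(x,z)$ given $y$, then the cumulative rates $I(y;u_1,\dots,u_t\mid z)$ are achievable, and decoder $t$ attains the error of estimating $x$ from $(u_1,\dots,u_t,z)$.

Given a chain, set $E_0=\Sigma$ and

$$u_t=(E_t^{-1}-E_{t-1}^{-1})^{1/2}\,y'+\xi_t,$$

where the $\xi_t$ are standard Gaussian vectors, independent of each other and of $(x,y,z)$. The precision matrices add, so $\operatorname{Cov}(y'\mid u_1,\dots,u_t,z)=E_t$. The rate at layer $t$ is $\frac12\log(|\Sigma|/|E_t|)$, and the error covariance is $E_t+\Sigma_{x|yz}\preceq D_t$. ∎

## Appendix B: Proof of Lemma 3

Write $\Psi=\Psi_{\mathcal C}$. We first show that for every $P\succ0$ there is $G\in\mathcal G(\mathcal C)$ such that, for symmetric $H\to0$,

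$$\Psi(P+H)\ge\Psi(P)+n\operatorname{tr}(GH)-o(\|H\|).\tag{8}$$

*Step 1: Optimality conditions.* Let $a$ maximize (6) at $P$, and put $c_k=a_k-a_{k+1}\ge0$. We abbreviate $V_k=V_k(P)$.

Adding the same small positive number to all coordinates of $a$ preserves feasibility. If $a_n=0$, the derivative of $f$ in this direction is $+\infty$. Hence $a_n>0$, and shifts of both signs are feasible. Since

$$\frac{\partial f}{\partial a_k}=\log\frac{V_k}{V_{k-1}}-\log a_k,$$

these partial derivatives sum to zero, which gives

$$a_1a_2\cdots a_n=V_n=\delta(\mathcal C)|P|.\tag{9}$$

If $c_k>0$, it is also feasible to decrease $a_k$ alone. Thus $\partial f/\partial a_k\ge0$, that is,

$$a_k\le V_k/V_{k-1}\qquad\text{whenever }c_k>0.\tag{10}$$

*Step 2: Choice of $G$.* Let $B_k$ attain the maximum in (4) at $P$. The smooth function

$$g(X)=\sum_{k=1}^n\big[c_k\log|B_k^\top XB_k|+a_k-a_k\log a_k\big]$$

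satisfies $g(X)\le\Psi(X)$ for all $X\succ0$, with equality at $X=P$. Differentiating $g$ at $P$ gives (8) with

$$G=\frac1n\sum_{k=1}^nG_k,\qquad G_k=c_k\,B_k(B_k^\top PB_k)^{-1}B_k^\top .$$

*Step 3: $G$ belongs to $\mathcal C$.* If $c_k=0$, then $G_k=0\in\mathcal C$. Suppose that $c_k>0$, and let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $B_k^\top PB_k$. Their product is $V_k$.

We claim that $\mu_1\cdots\mu_{k-1}\le V_{k-1}$. This is trivial for $k=1$. For $k\ge2$, let the columns of $O\in\mathbb R^{k\times(k-1)}$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_{k-1}$. Then $B_kOO^\top B_k^\top\preceq B_kB_k^\top$, so $B_kO$ is feasible in the definition of $V_{k-1}$. This proves the claim.

Combining the claim with (10) gives

$$\mu_k\ge V_k/V_{k-1}\ge a_k\ge c_k .$$

Consequently $G_k\preceq(c_k/\mu_k)B_kB_k^\top\preceq B_kB_k^\top$, and $G_k\in\mathcal C$. The average $G$ lies in $\mathcal C$ by convexity.

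*Step 4: The determinant of $G$.* We have

$$M:=nP^{1/2}GP^{1/2}=\sum_{k=1}^nc_k\Pi_k,$$

where $\Pi_k$ is the orthogonal projection onto the $k$-dimensional range of $P^{1/2}B_k$. For every orthogonal projection $\Pi$ of rank $j$,

$$\operatorname{tr}(\Pi M)\le\sum_{k=1}^nc_k\min(j,k)=a_1+\dots+a_j,$$

with equality when $j=n$. Choosing $\Pi$ to project onto the leading $j$ eigenvectors shows that the eigenvalues of $M$ are majorized by $a$. The eigenvalue vector is therefore a convex combination of permutations of $a$ [16, Chapter II]. Concavity of the logarithm and (9) give

$$n^n|P||G|=|M|\ge a_1\cdots a_n=\delta(\mathcal C)|P| .$$

Hence $G\in\mathcal G(\mathcal C)$, and (8) is proved.

*Step 5: From the local bound to the lemma.* Let $b$ be the right-hand side of the inequality in Lemma 3, and fix $\eta>0$. The function

$$\psi(s)=\Psi\big(P+s(P'-P)\big)-(b+\eta)s$$

is continuous on $[0,1]$ by Lemma 2. For $s\in(0,1]$, apply (8) at the point $P+s(P'-P)$ with $H=-\sigma(P'-P)$. For small $\sigma>0$, this gives

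$$\psi(s-\sigma)\ge\psi(s)+\eta\sigma-o(\sigma)>\psi(s).$$

So $\psi$ attains its maximum at $0$. In particular, $\psi(1)\le\psi(0)$, which means $\Psi(P')-\Psi(P)\le b+\eta$. Let $\eta\to0$. ∎

## Appendix C: Proof of Lemma 4

Put $F_t=\Gamma^tE_t\Gamma^t$. The hypotheses become

$$F_1\preceq c\Gamma^2,\qquad F_{t+1}\preceq\Gamma F_t\Gamma,\qquad \mathbf 1^\top F_t\mathbf 1\le1 .$$

Let $Z=c\Gamma^2(\Gamma^2-I)^{-1}$. This positive diagonal matrix satisfies $\Gamma Z\Gamma-Z=c\Gamma^2$ and $\operatorname{tr}Z=c\kappa$. Define

$$F=\frac1K\Big(Z+\sum_{t=1}^KF_t\Big).$$

Then $\mathbf 1^\top F\mathbf 1\le1+c\kappa/K$, and

$$K(\Gamma F\Gamma-F)=(c\Gamma^2-F_1)+\sum_{t=1}^{K-1}(\Gamma F_t\Gamma-F_{t+1})+\Gamma F_K\Gamma\succeq0 .$$

The $(i,j)$ entry of $\Gamma F\Gamma-F$ is $(\gamma_i\gamma_j-1)F_{ij}$. Its $2\times2$ principal minors are nonnegative. Hence, for $i\ne j$,

$$\frac{|F_{ij}|}{\sqrt{F_{ii}F_{jj}}}\le\frac{\sqrt{(\gamma_i^2-1)(\gamma_j^2-1)}}{\gamma_i\gamma_j-1}=\frac{2\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j}\le\frac\epsilon n .$$

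Using $\sqrt{F_{ii}F_{jj}}\le(F_{ii}+F_{jj})/2$ and summing over $i\ne j$ gives $\mathbf 1^\top F\mathbf 1\ge(1-\epsilon)\operatorname{tr}F$.

Finally, the concavity and monotonicity of the log-determinant, followed by the arithmetic-geometric mean inequality, give

$$\frac1K\sum_{t=1}^K\log|F_t|\le\log|F|\le n\log\frac{\operatorname{tr}F}{n}\le n\log\frac{1+c\kappa/K}{n(1-\epsilon)}.$$

Since $|F_t|=|\Gamma|^{2t}|E_t|$, the lemma follows. ∎

## Appendix D: Proof of Theorem 2

The case $K=1$ is immediate, so let $K\ge2$. Write $\mathcal G_t=\mathcal G(\mathcal C_t)$ and $\Psi_t=\Psi_{\mathcal C_t}$.

Suppose that the required chain does not exist. Then the compact convex set

$$\{(E_1-E_2,\dots,E_{K-1}-E_K):\ E_t\in\mathcal G_t\}$$

is disjoint from the closed convex cone of $(K-1)$-tuples of positive semidefinite matrices. This cone is self-dual. Strict separation therefore gives $P_1,\dots,P_{K-1}\succeq0$ and $\beta>0$ such that

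$$\sum_{t=1}^{K-1}\operatorname{tr}\big(P_t(E_t-E_{t+1})\big)\le-\beta\qquad\text{for all choices }E_t\in\mathcal G_t .$$

Put $P_0=P_K=0$. Collecting the terms in each $E_t$ and maximizing over each one separately, we obtain

$$\sum_{t=1}^K\ \max_{G\in\mathcal G_t}\operatorname{tr}\big(G(P_t-P_{t-1})\big)\le-\beta .$$

For $\eta>0$, let $\tilde P_t=P_t+\eta I\succ0$ for $t=0,\dots,K$. This leaves the differences unchanged. Lemma 3 now gives

$$
\begin{aligned}
-n\beta&\ge\sum_{t=1}^K\big[\Psi_t(\tilde P_t)-\Psi_t(\tilde P_{t-1})\big]\\
&=\sum_{t=1}^{K-1}\big[\Psi_t(\tilde P_t)-\Psi_{t+1}(\tilde P_t)\big]+\Psi_K(\eta I)-\Psi_1(\eta I)\\
&\ge-\eta\,\Psi_1(I).
\end{aligned}
$$

The last step uses $\mathcal C_{t+1}\subseteq\mathcal C_t$ and properties 1 and 2 of Lemma 2. Letting $\eta\to0$ contradicts $\beta>0$. ∎
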